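\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\W{{\mathrm W}}
\newcommand\one{{\mathbf 1}}
\newcommand\eps{\varepsilon}
\newcommand\br[1]{\langle #1\rangle}

\begin{document}

\begin{center}
\textbf{\LARGE On hypercontractivity and stable laws\\[2mm] for regularized Gaussian samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\mu_n^t$ be the empirical measure of $n$ independent points drawn from the standard Gaussian measure $\mu$ on $\R^d$, run for a time $t$ under the Ornstein-Uhlenbeck semigroup. We find the exact order and the limit law of the Kantorovich distance $\W_p(\mu_n^t,\mu)$ for all $p>2$, $d\geq1$ and $t>0$. Both are governed by Nelson's hypercontractive exponent $q=1+(p-1)e^{-2t}$. If $q<2$, the order is $n^{-1/2}$. If $q>2$, it is $n^{-1/q}$ times an explicit power of $\log n$, and for $d\geq2$ the normalized cost $\W_p^p$ converges to a one-sided stable law. If $q=2$, five behaviours occur, with a second transition at the Sobolev exponent $p=\frac{2d}{d-2}$ when $d\geq4$. The main tool is a dimension-free, asymptotically exact comparison of $\W_p$ with a dual Sobolev norm, which needs no uniform bound on the density.
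\end{abstract}

\section{Introduction and main results}\label{sec.1}

The Kantorovich distance of order $p\geq1$ between probability measures $\nu_0,\nu_1$ on $\R^d$ is
$$
\W_p(\nu_0,\nu_1)=\inf\E\big(|Y_0-Y_1|^p\big)^{1/p},
$$
where $Y_0$ and $Y_1$ range over random vectors with laws $\nu_0$ and $\nu_1$. In what follows, $\mu$ is the standard Gaussian measure on $\R^d$, with density $\gamma$, the points $X_1,\ldots,X_n$ are independent with law $\mu$, and $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$.

The pde approach to optimal matching \cite{AST} was adapted to this model by Ledoux \cite{L17} and by Ledoux and Zhu \cite{LZ}. It regularizes $\mu_n$ by the Mehler kernel $p_t(x,y)$ of the Ornstein-Uhlenbeck semigroup $(P_t)_{t\geq0}$, which produces the measure
$$
d\mu_n^t=\frac1n\sum_{i=1}^np_t(X_i,\cdot)\,d\mu .
$$
Two properties of the semigroup are used, in separate places, in \cite{LZ}. It contracts Kantorovich distances, and it is hypercontractive: by Nelson's theorem \cite{N73}, for $p>1$ it maps $\mathrm L^q(\mu)$ into $\mathrm L^p(\mu)$ with
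\begin{equation}\label{eq.q}
q=1+(p-1)e^{-2t},
\end{equation}
and with no smaller exponent. We ask whether this gain of exponent can be seen in the Kantorovich distance itself. For fixed $t$, how does $\W_p(\mu_n^t,\mu)$ behave? In particular, how long must the semigroup run before this distance is of order $n^{-1/2}$?

We write $r'=\frac r{r-1}$, $\|\cdot\|_r$ for the norm of $\mathrm L^r(\mu)$, and $\Rightarrow$ for convergence in law. The constants in $\lesssim$ and $\approx$ may depend on $p,d,t$ and on fixed auxiliary exponents. The sign $\sim$ means that the ratio tends to $1$, and $n$ is always large enough.

Let us first describe what is known. At time $t=0$, and for $p>2$,
\begin{equation}\label{eq.known}
\E\big(\W_p^p(\mu_n,\mu)\big)\approx
\begin{cases}
n^{-p/d}&\text{if }p<d,\\
n^{-1+o(1)}&\text{if }p\geq d.
\end{cases}
\end{equation}
The first line is the main theorem of \cite{LZ}. The second is in \cite{BL} for $d=1$ and in \cite{LZ} for $p=d$. The general case, including the logarithmic factors, is due to Caglioti, Goldman, Pieroni and Trevisan \cite{CGPT}.

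For $t>0$, the quantity $e^t\,\W_p(\mu_n^t,\mu)$ is known in statistics as the smooth Wasserstein distance between $\mu_n$ and $\mu$, with noise variance $e^{2t}-1$. When $p\leq2$, it is $O_P(n^{-1/2})$ for every $t>0$ by \cite{GGNP}, and we therefore assume $p>2$ throughout. The same rate holds for any $p$ if there is enough noise \cite{NGK}, and upper bounds under moment assumptions are given in \cite{CMP}. The work closest to ours is that of Goldfeld, Kato, Nietert and Rioux \cite[Theorem 1.1]{GKNR}. They show that $\sqrt n\,\W_p(\mu_n^t,\mu)$ converges in law under a tail condition which, for Gaussian samples, reads $e^{2t}>2p-1$. In the other direction, for $p=2$ and small noise, some subgaussian laws are known to converge more slowly \cite{GGNP}, and Block, Jia, Polyanskiy and Rakhlin \cite{BJPR} found the worst exponent on the line. We are not aware of any limit law for a smoothed distance in a regime where the rate $n^{-1/2}$ fails.

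The threshold turns out to be the time
$$
t_*=\tfrac12\log(p-1)
$$
at which $q=2$, that is, the first time at which $P_t$ maps $\mathrm L^2(\mu)$ into $\mathrm L^p(\mu)$. To describe the limits, let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. For $0<\alpha<1$,
$$
\Sigma_\alpha=\sum_{k\geq1}\tau_k^{-1/\alpha}
$$
has the one-sided stable law with Laplace transform $\exp(-\Gamma(1-\alpha)u^\alpha)$. Give the points independent symmetric signs $\epsilon_k$ and put
$$
\zeta_\pm^K=\sum_{\tau_k<K,\ \epsilon_k=\pm1}\tau_k^{-1/q'}-\frac q2\,K^{1/q}.
$$
If $q>2$, these compensated sums converge as $K\to\infty$ to two independent centered $q'$-stable variables $\zeta_\pm$. Finally, set
\begin{equation}\label{eq.wn}
w_n=\frac{e^t\,q^{1-\frac d{2p}}}{\sqrt2\,(p-1)\,(1-e^{-2t})^{\frac d{2p'}}\,\Gamma(\frac d2)^{\frac1{q'}}}
\cdot\frac{(\log n)^{\frac{d-2}{2q'}-\frac12}}{n^{1/q}}\,.
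\end{equation}

\begin{theorem}\label{thm.sub}
Let $p>2$ and $0<t<t_*$. Then
$$
\frac{\W_p^p(\mu_n^t,\mu)}{w_n^p}\ \Rightarrow\
\begin{cases}
|\zeta_+|^p+|\zeta_-|^p&\text{if }d=1,\\
\Sigma_{q'/p}&\text{if }d\geq2.
\end{cases}
$$
The moments of $\W_p(\mu_n^t,\mu)/w_n$ of every order in $(0,q')$ converge as well. In particular, for $d\geq2$,
$$
\E\big(\W_p(\mu_n^t,\mu)\big)\sim\Gamma\Big(1-\frac{q'}p\Big)^{1/q'}\,\frac{\Gamma(1/q)}{\Gamma(1/p')}\;w_n .
$$
\end{theorem}

The power of $n$ is thus constant along Nelson's curves \eqref{eq.q}. When $q\geq d$, it is the power that \eqref{eq.known} gives for $\W_q(\mu_n,\mu)$, so that $\W_p$ at time $t$ behaves like $\W_q$ at time $0$. Since the limits have infinite mean, the expected cost $\E(\W_p^p(\mu_n^t,\mu))$ is of larger order than the typical cost $w_n^p$. We do not study it here.

For the remaining times, let $G$ be the centered Gaussian field on $\R^d$ with covariance $p_{2t}(y,y')-1$, and consider the dual Sobolev norm
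\begin{equation}\label{eq.N}
N(h)=\sup\Big\{\int h\varphi\,d\mu\ ;\ \int\varphi\,d\mu=0,\ \|\nabla\varphi\|_{p'}\leq1\Big\},
\end{equation}
where $\varphi$ belongs to the Gaussian Sobolev space $\mathrm H^{1,p'}(\mu)$. Above the threshold, the conclusion of \cite{GKNR} persists. This is the easy part of the picture.

\begin{theorem}\label{thm.super}
Let $p>2$, $d\geq1$ and $t>t_*$. Then $\sqrt n\,\W_p(\mu_n^t,\mu)\Rightarrow N(G)$.
\end{theorem}

At $t=t_*$, the Gaussian and stable contributions compete with a third, deterministic one. Define the constant $\beta=\beta(p,d)$ by
$$
\beta_n=(\sqrt n\,w_n)^p=\beta\,(\log n)^{p(d-4)/4}.
$$
Let $e_p$ be the $p$-th absolute moment of a standard normal variable and, for $p\leq d$,
$$
v_n=\frac{2^{1-\frac d2}\,(p')^p\,e_p}{\Gamma(\frac d2)}\Big(\frac{(p-1)^2}{p(p-2)}\Big)^{pd/4}\times
\begin{cases}
\frac1{d-p}\Big(\frac{p^2\log n}{2(p-1)}\Big)^{(d-p)/2}&\text{if }p<d,\\[1mm]
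\frac12\log\log n&\text{if }p=d.
\end{cases}
$$

\begin{theorem}\label{thm.crit}
Let $p>2$, $t=t_*$ and $\mathcal C_n=n^{p/2}\,\W_p^p(\mu_n^t,\mu)$.
\begin{itemize}
\item[(i)] If $p\leq d\leq4$, or if $d\geq5$ and $p<\frac{2d}{d-2}$, then $\mathcal C_n/v_n\to1$ in probability.
\item[(ii)] If $d\leq3$ and $p>d$, then $\mathcal C_n\Rightarrow N(G)^p$.
\item[(iii)] If $d=4$ and $p>4$, then $\mathcal C_n\Rightarrow N(G)^p+\beta\,\Sigma_{2/p}$, the two terms being independent.
\item[(iv)] If $d\geq5$ and $p=\frac{2d}{d-2}$, then $v_n/\beta_n$ is constant and $(\mathcal C_n-v_n)/\beta_n\Rightarrow\Sigma_{2/p}$.
\item[(v)] If $d\geq5$ and $p>\frac{2d}{d-2}$, then $\mathcal C_n/\beta_n\Rightarrow\Sigma_{2/p}$.
\end{itemize}
\end{theorem}

Together, the three theorems show that $\sqrt n\,\W_p(\mu_n^t,\mu)$ is bounded in probability if and only if either $t>t_*$, or $t=t_*$ with $d\leq4$ and $p>d$.

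The proofs begin by replacing $\W_p$ with $N$. Comparisons of this kind with constants close to one are known for $p=2$ under uniform bounds on the density (\cite{AST}, \cite[Section 7]{LZ}; see also \cite{Lo,P18}). Ambrosio, Vitillaro and Trevisan \cite{AVT} obtained them for all $p>1$ on the torus, for densities uniformly close to one. The differentiability argument of \cite{GKNR} applies when the normalized fluctuations converge in the dual Sobolev space. Here the density of $\mu_n^t$ vanishes at infinity, and for $t<t_*$ the fluctuations escape to infinity, so that a different inequality is needed. It is Proposition~\ref{prop.lin} below.

The second step identifies $N$, far from the origin, with a weighted $\mathrm L^p$ norm. What remains is a sum of independent bumps with heavy-tailed heights. Its transition from Gaussian to stable behaviour is a function-valued analogue of the one known for the random energy model and for sums of random exponentials \cite{BKL,BBM}. We treat it through the largest terms, in the manner of \cite{LWZ}.

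Section~\ref{sec.2} describes the Mehler kernel as an element of $\mathrm L^p(\mu)$, and Section~\ref{sec.3} contains the two deterministic steps. Section~\ref{sec.4} applies the first of them to $\mu_n^t$ and disposes of Theorem~\ref{thm.super}. Theorems~\ref{thm.sub} and~\ref{thm.crit} are proved in Sections~\ref{sec.5} and~\ref{sec.6}.

\section{The Mehler kernel in $\mathrm L^p$}\label{sec.2}

With $a=e^{-t}$, the Mehler kernel is
$$
p_t(x,y)=(1-a^2)^{-d/2}\exp\Big(-\frac{a^2|x|^2+a^2|y|^2-2a\,x\cdot y}{2(1-a^2)}\Big).
$$
It has integral one with respect to $\mu$ in each variable, and $\int p_t(x,y)p_t(x,y')d\mu(x)=p_{2t}(y,y')$. Since $q=pa^2+1-a^2$, completing the square in $y$ gives
\begin{equation}\label{eq.bump}
\gamma(y)^{1/p}\,p_t(x,y)=A(x)\,\psi(y-\lambda x),
\end{equation}
where $\psi^p$ is the centered Gaussian density with covariance $\frac{1-a^2}q\,\mathrm{Id}$, and
$$
\lambda=\frac{pa}q\,,\qquad A(x)=\|p_t(x,\cdot)\|_p=(1-a^2)^{-\frac d{2p'}}\,q^{-\frac d{2p}}\,e^{|x|^2/(2q')}.
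$$
Seen in $\mathrm L^p$, the kernel is therefore a bump of fixed shape centered at $\lambda x$. Its height $A(X_1)$ has finite moments exactly for the orders less than $q'$, which is how Nelson's exponent enters. We also write $A(r)$ for the value of $A$ on the sphere of radius $r$.

Put $\br y=(1+|y|^2)^{1/2}$ and $\widetilde\nabla h=\gamma^{-1/p}\nabla(\gamma^{1/p}h)=\nabla h-\frac1p\,yh$. We shall use the two norms
$$
M(h)=\Big\|\frac h{\br y}\Big\|_p,\qquad M_1(h)=\Big\|\frac{|h|+|\widetilde\nabla h|}{\br y^2}\Big\|_p ,
$$
and denote by $\mathcal E$ the weighted $\mathrm L^p$ space $\{M<\infty\}$, which is contained in $\mathrm L^1(\mu)$. We have $\psi(z)+|\nabla\psi(z)|\lesssim e^{-c|z|^2}$ for some $c>0$. Since $\br x\lesssim\br y\br{y-\lambda x}$, for every $j\geq0$,
\begin{equation}\label{eq.peetre}
\int\br y^{-j}e^{-c|y-\lambda x|^2}dy\lesssim\br x^{-j}.
\end{equation}
Hence
\begin{equation}\label{eq.Mbump}
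M\big(p_t(x,\cdot)\big)\lesssim\frac{A(x)}{\br x}\,,\qquad M_1\big(p_t(x,\cdot)\big)\lesssim\frac{A(x)}{\br x^2}\,.
\end{equation}

We next introduce the scale of the extreme points of the sample. For $0<z<n$, define $r_z$ by $n\,\mu(|x|>r_z)=z$, and let
$$
R=r_1,\qquad b_n=\frac{A(R)}{\lambda R}\,.
$$
From $\mu(|x|>r)\sim2^{1-d/2}\,\Gamma(\frac d2)^{-1}r^{d-2}e^{-r^2/2}$ we obtain
$$
R^2\sim2\log n,\qquad e^{R^2/2}\sim\frac{n(\log n)^{\frac d2-1}}{\Gamma(\frac d2)}\,,\qquad r_z^2=R^2-2\log z+o(1),
$$
the last one locally uniformly in $z\in(0,\infty)$. Comparison with \eqref{eq.wn} shows that
\begin{equation}\label{eq.bw}
p'\,b_n\sim n\,w_n .
\end{equation}
Moreover $r_z-R\to0$ and $A(r_z)/A(R)\to z^{-1/q'}$. By \eqref{eq.bump} and dominated convergence,
\begin{equation}\label{eq.shape}
\frac{\gamma(y)^{1/p}}{b_n\br y}\,p_t(r_z\omega,y)-z^{-1/q'}\psi(y-\lambda R\omega)\ \to\ 0\quad\text{in }\mathrm L^p(dy),
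\end{equation}
uniformly in $\omega\in S^{d-1}$ and locally uniformly in $z$.

The integral of $u^{d-1}\br u^{-\theta}e^{(\theta/q'-1)u^2/2}$, taken over $(0,r)$ if $\theta>q'$ and over $(r,\infty)$ if $\theta<q'$, is for large $r$ of the order of $\frac1r$ times the value of the integrand at $r$. Therefore, for $K>0$ and $n\geq n_0(K)$,
\begin{equation}\label{eq.trunc}
n\int_D\Big(\frac{A(x)}{\br x}\Big)^\theta d\mu(x)\lesssim b_n^\theta\,K^{1-\theta/q'}
\quad\text{if}\quad
\begin{cases}
D=\{|x|\leq r_K\}\text{ and }\theta>q',\text{ or}\\
D=\{|x|>r_K\}\text{ and }\theta<q',
\end{cases}
\end{equation}
with constants independent of $K$.

Finally, recall that for $1\leq\theta\leq2\leq s<\infty$ every $\mathrm L^s$ space has type $\theta$ \cite[Chapter 9]{LT}. Thus independent centered random elements $\xi_i$ of such a space satisfy
\begin{equation}\label{eq.type}
\E\Big(\Big\|\sum_i\xi_i\Big\|^\theta\Big)\lesssim\sum_i\E\big(\|\xi_i\|^\theta\big).
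\end{equation}
For a Borel set $D\subset\R^d$, let
$$
S_D=\sum_{i=1}^n\one_D(X_i)\,p_t(X_i,\cdot)-n\int_Dp_t(x,\cdot)\,d\mu(x),
$$
so that $d\mu_n^t=(1+g_n)d\mu$ with $g_n=\frac1nS_{\R^d}$. By \eqref{eq.type} and \eqref{eq.Mbump},
\begin{equation}\label{eq.SD}
\E\big(M(S_D)^\theta\big)\lesssim n\int_D\Big(\frac{A(x)}{\br x}\Big)^\theta d\mu(x),\qquad1\leq\theta\leq2 .
\end{equation}

\section{Two-sided transportation bounds}\label{sec.3}

This section is deterministic. For a vector field $m$, we write $\delta m=h$ if $\int m\cdot\nabla\varphi\,d\mu=\int h\varphi\,d\mu$ for all $\varphi\in C_c^\infty$. For smooth fields, $\delta m=y\cdot m-\operatorname{div}m$, and $\mathrm L=-\delta\nabla$ is the Ornstein-Uhlenbeck operator. We use four classical facts. In the first two, $1<r<\infty$ and the constants depend only on $r$.

\begin{itemize}
\item[(a)] The Poincar\'e inequality $\|\varphi\|_r\leq C\|\nabla\varphi\|_r$ holds for $\varphi$ of mean zero \cite{Pi}.
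\item[(b)] The Riesz transform $\mathcal R=\nabla(-\mathrm L)^{-1/2}$, set to zero on constants, is bounded on $\mathrm L^r(\mu)$ \cite{M84}. Hence so is $\Pi=\mathcal R\mathcal R^*=\nabla(-\mathrm L)^{-1}\delta$, the orthogonal projection of vector fields onto gradients. Note that $\delta\Pi m=\delta m$.
\item[(c)] If a weakly continuous curve of probability measures $(\nu_u)_{0\leq u\leq1}$ solves the continuity equation with velocity $b_u$, then $\W_p(\nu_0,\nu_1)\leq\int_0^1\|b_u\|_{\mathrm L^p(\nu_u)}du$ \cite[Theorem 8.3.1]{AGS}.
\item[(d)] Let $F\geq0$ be convex and superlinear, with $F(0)=0$, and let $z\mapsto e^zF(e^{-z})$ be convex and non-increasing. Since $\mu$ is log-concave, $\nu\mapsto\int F(\frac{d\nu}{d\mu})d\mu$ is then convex along $\W_p$-geodesics \cite[Theorem 9.4.12]{AGS}. For $s\geq2$, this applies to $F(x)=(x-1)_+^s$, because $x^2F''\geq xF'\geq F$.
\end{itemize}

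The field $m=y\br y^{p'-2}$ satisfies $\delta m\geq\br y^{p'}-d-1$. Integrating against $|\varphi|^{p'}$, for $\varphi\in C_c^\infty$, gives
$$
\|\br y\varphi\|_{p'}^{p'}\leq(d+1)\|\varphi\|_{p'}^{p'}+p'\,\|\br y\varphi\|_{p'}^{p'-1}\|\nabla\varphi\|_{p'} .
$$
By density, we recover the Gaussian Hardy inequality $\|\br y\varphi\|_{p'}\lesssim\|\varphi\|_{p'}+\|\nabla\varphi\|_{p'}$ on $\mathrm H^{1,p'}(\mu)$. Together with (a) and the Hahn-Banach theorem, it shows that for $h\in\mathcal E$,
\begin{equation}\label{eq.NM}
N(h)=\min\Big\{\|m\|_p\ ;\ \delta m=h-\int h\,d\mu\Big\}\lesssim M(h).
\end{equation}
By (b), $N$ is equivalent to the norm $\|\nabla(-\mathrm L)^{-1}h\|_p$ used in \cite{LZ}. The two are not equal, and it is $N$ that gives the exact constants.

\begin{proposition}\label{prop.lin}
Let $2<p<s<\infty$ and $\eps>0$. There is a constant $C$, depending only on $p,s,\eps$, such that every probability measure $d\nu=(1+g)d\mu$ with $g\in\mathrm L^s(\mu)$ satisfies
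$$
\big|\W_p(\nu,\mu)-N(g)\big|\leq\eps N(g)+C\,\|g\|_s^{s/p}.
$$
\end{proposition}

Both halves of this inequality come from the following lemma. The choice of a good level by averaging is borrowed from the Lipschitz truncation method (see \cite{DMS}).

\begin{lemma}\label{lem.trunc}
Let $1<r<p<s<\infty$ and $T\geq1$. Suppose that $\delta(m'+m'')=g$, where $m'\in\mathrm L^p(\mu)$, $m''\in\mathrm L^r(\mu)$ and $g\in\mathrm L^s(\mu)$. Then $g=\delta(m_1+H)$, where $|m_1|\leq\min(|m'|,1)$ and
$$
\|H\|_p^p\leq C_{r,p,s}\Big(\frac1T\,\|m'\|_p^p+\|m''\|_r^r+e^{(s-p)T}\|g\|_s^s\Big).
$$
\end{lemma}

\begin{proof}
Let $m=m'+m''$. If $F$ is a polynomial vector field, then $\Pi F=\nabla\varphi$ for a polynomial $\varphi$ of mean zero. By (a) and (b),
$$
\int\Pi m\cdot F\,d\mu=\int g\varphi\,d\mu\leq C\|g\|_s\|F\|_{s'}.
$$
Polynomials being dense, $\|\Pi m\|_s\leq C\|g\|_s$.

For a level $\ell>0$, put $m_1=m'\one_{\{|m'|\leq\ell\}}$, $m_2=m'-m_1$ and
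$$
\eta(\ell)=\ell^{p-r}\|m_2\|_r^r+\ell^{p-s}\|m_1\|_s^s .
$$
By Fubini's theorem, $\int_0^\infty\eta(\ell)\frac{d\ell}\ell=\big(\frac1{p-r}+\frac1{s-p}\big)\|m'\|_p^p$. We can thus fix $\ell\in[e^{-T},1]$ with $\eta(\ell)\leq\frac CT\|m'\|_p^p$. Set
$$
H=\Pi(m_2+m'')=\Pi m-\Pi m_1 ,
$$
so that $\delta(m_1+H)=g$. Pointwise, $|H|^p\leq\ell^{p-r}|H|^r+\ell^{p-s}|H|^s$. We estimate the first term with the first expression for $H$, and the second term with the second. This gives
$$
\|H\|_p^p\leq C\big(\eta(\ell)+\ell^{p-r}\|m''\|_r^r+\ell^{p-s}\|g\|_s^s\big),
$$
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.lin}]
Write $W=\W_p(\nu,\mu)$, $N=N(g)$ and $\Delta=\|g\|_s^{s/p}$. Take $\eps\leq\frac12$, $T=\eps^{-p}$ and $r=\frac{ps}{p+s-1}\in(1,p)$. In this proof $C$ depends only on $p,s$, and $C_\eps$ only on $p,s,\eps$.

If $\delta m=g$, the curve $(1+ug)\mu$ has velocity $m/(1+ug)$, so that by (c),
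\begin{equation}\label{eq.BB}
W\leq\int_0^1\big\|(1+ug)^{-1/p'}m\big\|_p\,du .
\end{equation}
Since $1+ug\geq1-u$ and $\int_0^1(1-u)^{-1/p'}du=p$, this contains the known bound (cf.~\cite{L17,GKNR})
\begin{equation}\label{eq.crude}
W\leq pN .
\end{equation}
Now apply Lemma~\ref{lem.trunc} with $m'$ a minimizer in \eqref{eq.NM} and $m''=0$. Then $\|m_1\|_p\leq N$, $|m_1|\leq1$ and $\|H\|_p\leq C\eps N+C_\eps\Delta$. Insert $m=m_1+H$ into \eqref{eq.BB}, and split $m_1$ according to whether $g\geq-\eps$ or not. With Markov's inequality, we get
\begin{equation}\label{eq.up}
W\leq(1-\eps)^{-1/p'}N+p\,\mu(g<-\eps)^{1/p}+p\,\|H\|_p\leq(1+C\eps)N+C_\eps\Delta .
\end{equation}

For the converse we use the geodesic, as in \cite{Lo,P18}. Let $(Y_0,Y_1)$ be an optimal coupling of $\mu$ and $\nu$, let $U$ be an independent uniform variable on $[0,1]$, and let $Y=(1-U)Y_0+UY_1$. By (d) and Jensen's inequality, the law of $Y$ has a density $f$ with respect to $\mu$, and $\|(f-1)_+\|_s\leq\|g\|_s$. Put $b(y)=\E(Y_1-Y_0\,|\,Y=y)$. Then $\int|b|^pf\,d\mu\leq W^p$. Moreover $\delta(fb)=g$, because
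$$
\int g\varphi\,d\mu=\E\big(\varphi(Y_1)-\varphi(Y_0)\big)=\E\big(\nabla\varphi(Y)\cdot(Y_1-Y_0)\big).
$$
Let $m'=fb\,\one_{\{f\leq1+\eps\}}$ and $m''=fb-m'$. Clearly $\|m'\|_p\leq(1+\eps)W$. Since $\frac{r(p-1)}{p-r}=s$, the inequalities of H\"older and Young give
$$
\|m''\|_r^r\leq W^r\Big(\int_{\{f>1+\eps\}}f^s\,d\mu\Big)^{1-r/p}\leq C_\eps W^r\Delta^{p-r}\leq\eps^pW^p+C_\eps\Delta^p .
$$
Lemma~\ref{lem.trunc} and \eqref{eq.NM} now yield $N\leq\|m_1\|_p+\|H\|_p\leq(1+C\eps)W+C_\eps\Delta$. Together with \eqref{eq.crude} and \eqref{eq.up}, this proves the proposition after a change of $\eps$.
\end{proof}

The next statement computes $N$ for functions that escape to infinity, and shows that their cost adds to that of the rest.

\begin{proposition}\label{prop.inf}
Let $(h_n)$ be relatively compact in $\mathcal E$, and let $k_n$ be $C^1$ functions such that $M(k_n)$ is bounded and $M_1(k_n)\to0$. Then
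$$
N(h_n+k_n)^p=N(h_n)^p+\big(p'M(k_n)\big)^p+o(1).
$$
\end{proposition}

\begin{proof}
By \eqref{eq.NM} and extraction of subsequences, we may assume that $h_n=h$ and that $p'M(k_n)\to\ell$. Set $\Lambda=N(h)^p+\ell^p$. We repeatedly use an elementary fact. If $1<r<\infty$, and $(u_n)$ is bounded in $\mathrm L^r(\mu)$ and tends to $0$ in $\mathrm L^r$ of every ball, then $u_n\to0$ weakly and $\|u+u_n\|_r^r=\|u\|_r^r+\|u_n\|_r^r+o(1)$ for each $u\in\mathrm L^r(\mu)$. By assumption, $k_n$ and $\widetilde\nabla k_n$ tend to $0$ in $\mathrm L^p$ of every ball.

For the upper bound, let $F_n=p'k_n\,y/\br y^2$. As $\nabla k_n=\widetilde\nabla k_n+\frac1p\,yk_n$ and $p'(1-\frac1p)=1$,
$$
\delta F_n=\frac{|y|^2}{\br y^2}\,k_n-p'\,\frac{y\cdot\widetilde\nabla k_n}{\br y^2}-p'k_n\operatorname{div}\frac y{\br y^2}\,.
$$
Hence $M(k_n-\delta F_n)\lesssim M_1(k_n)\to0$. Also $\|F_n\|_p\leq p'M(k_n)$. If $m$ is a minimizer for $h$ in \eqref{eq.NM}, it follows that
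$$
N(h+k_n)\leq\|m+F_n\|_p+o(1)\leq\Lambda^{1/p}+o(1).
$$

For the lower bound, let $\varphi_n=(p')^p\,|k_n|^{p-2}k_n\,\br y^{-p}$, so that $\int k_n\varphi_n\,d\mu\to\ell^p$. Differentiating,
$$
|\nabla\varphi_n|\leq\Big(\frac{p'|k_n|}{\br y}\Big)^{p-1}+C\Big(\frac{|k_n|}{\br y}\Big)^{p-2}\,\frac{|k_n|+|\widetilde\nabla k_n|}{\br y^2}\,.
$$
By H\"older's inequality, $\|\nabla\varphi_n\|_{p'}\leq\ell^{p-1}+o(1)$. The sequences $\nabla\varphi_n$ and $\br y\varphi_n$ are bounded in $\mathrm L^{p'}(\mu)$ and tend to $0$ on balls. In particular $\int\varphi_n\,d\mu\to0$ and $\int h\varphi_n\,d\mu\to0$.

By reflexivity, the supremum in \eqref{eq.N} is attained. After scaling, there is thus a $\varphi$ of mean zero with $\int h\varphi\,d\mu=\|\nabla\varphi\|_{p'}^{p'}=N(h)^p$. Since $\br y\varphi\in\mathrm L^{p'}(\mu)$, we have $\int k_n\varphi\,d\mu\to0$. The test function $\Phi_n=\varphi+\varphi_n-\int\varphi_n\,d\mu$ therefore satisfies
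$$
\int(h+k_n)\Phi_n\,d\mu\to\Lambda,\qquad\|\nabla\Phi_n\|_{p'}^{p'}\leq\Lambda+o(1).
$$
Hence $\liminf N(h+k_n)\geq\Lambda^{1/p}$.
\end{proof}

As the sequences are arbitrary, the error in Proposition~\ref{prop.inf} is uniformly small when $h_n$ stays in a compact set, $M(k_n)$ is bounded and $M_1(k_n)$ is small. The proposition thus holds in probability for random functions, provided that $(h_n)$ is tight in $\mathcal E$, $M(k_n)=O_P(1)$ and $M_1(k_n)=o_P(1)$.

\section{The case $t>t_*$}\label{sec.4}

We first check, for every $t>0$, that the error in Proposition~\ref{prop.lin} is negligible for $\mu_n^t$. Let $\bar q=\max(q,2)$ and $s=p+1$. The exponent \eqref{eq.q} associated with $s$ is $q+a^2$, which is less than $sq/p$ because $q>pa^2$. We can therefore choose $\theta\in(1,2)$ such that
$$
\max(2,q+a^2)<\theta'<\frac{s\bar q}p\,.
$$
By the first inequality and \eqref{eq.bump} with $s$ in place of $p$, the variable $\|p_t(X_1,\cdot)\|_s$ has a finite moment of order $\theta$. By \eqref{eq.type}, $\|g_n\|_s=O_P(n^{-1/\theta'})$. By the second inequality, $\|g_n\|_s^{s/p}=O_P(n^{-\eta-1/\bar q})$ for some $\eta>0$. Proposition~\ref{prop.lin} then shows that, for any sequence $u_n=n^{-1/\bar q+o(1)}$,
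\begin{equation}\label{eq.reduction}
N(g_n)=O_P(u_n)\quad\text{implies}\quad\W_p(\mu_n^t,\mu)=N(g_n)+o_P(u_n).
\end{equation}
All the normalizations in Theorems~\ref{thm.sub}--\ref{thm.crit} are of this form. It is thus enough to prove the limit laws for $N(g_n)$.

Suppose now that $t>t_*$. Then $q'>2$, so that $\E(\|p_t(X_1,\cdot)\|_p^2)<\infty$. In a separable Banach space of type $2$, a finite second moment implies the central limit theorem \cite[Theorem 10.5]{LT}. Hence $\sqrt n\,g_n\Rightarrow G$ in $\mathrm L^p(\mu)$. Since $N$ is continuous on this space, Theorem~\ref{thm.super} follows.

\section{The case $t<t_*$}\label{sec.5}

Fix $K\geq1$ and let $O=\{|x|>r_K\}$, a set which contains $K$ sample points on average. We decompose $ng_n=S_O+S_{O^c}$, let $n\to\infty$, and then let $K\to\infty$.

\bigskip
\noindent\textbf{Study of $S_O$.}
This step is valid for $t=t_*$ as well. By \eqref{eq.Mbump} and \eqref{eq.trunc} with $\theta=1$,
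\begin{equation}\label{eq.M1O}
\E\big(M_1(S_O)\big)\lesssim\frac{b_nK^{1/q}}{r_K}=o(b_n).
\end{equation}
We claim that
\begin{equation}\label{eq.YK}
Y_n^K:=\frac{M(S_O)^p}{b_n^p}\ \Rightarrow\ Y^K:=
\begin{cases}
|\zeta_+^K|^p+|\zeta_-^K|^p&\text{if }d=1,\\
\sum_{\tau_k<K}\tau_k^{-p/q'}&\text{if }d\geq2.
\end{cases}
\end{equation}

Write $X_i=r_{z_i}\omega_i$. The pairs $(z_i,\omega_i)$ are independent and uniform on $(0,n)\times S^{d-1}$, and $X_i\in O$ means $z_i<K$. The number of such pairs is binomial with parameters $n$ and $\frac Kn$. Given this number, they are independent and uniform on $(0,K)\times S^{d-1}$. They thus converge in total variation to a Poisson process with intensity $dz\,d\omega$, where $d\omega$ is the uniform probability on the sphere. Consequently, it suffices to compute the limit of $Y_n^K$ for a fixed finite configuration $(z_j,\omega_j)_j$.

The centering term of $S_O$ equals $\int_0^K\!\int p_t(r_z\omega,\cdot)\,d\omega\,dz$. By \eqref{eq.Mbump} and \eqref{eq.trunc}, the part $z<\eta$ of this integral has $M$-norm $O(\eta^{1/q}b_n)$. To the rest of the integral, and to the points themselves, we apply \eqref{eq.shape}. Letting $\eta\to0$, and using $\int_0^Kz^{-1/q'}dz=qK^{1/q}$, we find that in $\mathrm L^p(dy)$,
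\begin{equation}\label{eq.SO}
\frac{\gamma(y)^{1/p}}{b_n\br y}\,S_O(y)=\sum_jz_j^{-1/q'}\psi(y-\lambda R\omega_j)-qK^{1/q}\int_{S^{d-1}}\psi(y-\lambda R\omega)\,d\omega+o(1).
\end{equation}

If $d\geq2$, the spherical average is bounded in $\mathrm L^1(dy)$ and tends to $0$ uniformly, so it tends to $0$ in $\mathrm L^p(dy)$. The directions $\omega_j$ are almost surely distinct, so that the bumps move apart. As $\int\psi^p\,dy=1$, it follows that $Y_n^K\to\sum_jz_j^{-p/q'}$. If $d=1$, there are only two directions, and the right-hand side of \eqref{eq.SO} is $\zeta_+^K\psi(y-\lambda R)+\zeta_-^K\psi(y+\lambda R)+o(1)$. This proves \eqref{eq.YK}.

By \eqref{eq.M1O}, \eqref{eq.YK} and Proposition~\ref{prop.inf} with $h_n=0$ and $k_n=S_O/b_n$,
\begin{equation}\label{eq.NO}
\frac{N(S_O)}{p'b_n}\ \Rightarrow\ (Y^K)^{1/p}.
\end{equation}

\bigskip
\noindent\textbf{Study of $S_{O^c}$.}
Here we use that $t<t_*$, that is $q'<2$. By \eqref{eq.NM}, \eqref{eq.SD} and \eqref{eq.trunc} with $\theta=2$,
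\begin{equation}\label{eq.NOc}
\E\big(N(S_{O^c})^2\big)\lesssim b_n^2\,K^{1-2/q'}
\end{equation}
for $n\geq n_0(K)$, and $K^{1-2/q'}\to0$ as $K\to\infty$. At the same time, $Y^K$ converges to the limit announced in Theorem~\ref{thm.sub}. Since $|N(ng_n)-N(S_O)|\leq N(S_{O^c})$, the convergence in law follows from \eqref{eq.NO}, \eqref{eq.NOc}, \eqref{eq.bw} and \eqref{eq.reduction}.

\bigskip
\noindent\textbf{Moments.}
Take $K=1$ and $1\leq\theta<q'$. By \eqref{eq.SD} and \eqref{eq.trunc}, $\E(M(S_O)^\theta)\lesssim b_n^\theta$. With \eqref{eq.crude}, \eqref{eq.NM} and \eqref{eq.NOc}, this gives $\E(\W_p^\theta(\mu_n^t,\mu))\lesssim w_n^\theta$. As $\theta<q'$ is arbitrary, all moments of order less than $q'$ converge. The formula for the mean is the case $\alpha=q'/p$, $u=1/p$ of the classical identity
$$
\E(\Sigma_\alpha^u)=\Gamma(1-\alpha)^{u/\alpha}\,\frac{\Gamma(1-u/\alpha)}{\Gamma(1-u)}\,,\qquad0<u<\alpha .
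$$
This completes the proof of Theorem~\ref{thm.sub}.

\section{The case $t=t_*$}\label{sec.6}

Now $q=2$, $a^2=\frac1{p-1}$ and $\lambda^2=\frac{p^2}{4(p-1)}$, and $\beta_n\sim(p'b_n/\sqrt n)^p$ by \eqref{eq.bw}. The special feature of this time is that $A(x)^2d\mu(x)=c_0\,dx$ for a constant $c_0$. In particular, by \eqref{eq.bump}, the quantity
\begin{equation}\label{eq.sigma}
\sigma^2=c_0\int\psi(y-\lambda x)^2dx=\gamma(y)^{2/p}\,p_{2t}(y,y)=(2\pi)^{-d/p}\Big(\frac{(p-1)^2}{p(p-2)}\Big)^{d/2}
\end{equation}
does not depend on $y$. We keep the set $O$ of Section~\ref{sec.5} and divide its complement into
$$
I=\{|x|\leq R-1\},\qquad J=\{R-1<|x|\leq r_K\}.
$$
The common normalization is $\kappa_n=v_n+\beta_n$ if $p\leq d$, and $\kappa_n=1+\beta_n$ if $p>d$. In both cases $\kappa_n\gtrsim R^{d-p}$.

For $D=I$ or $J$, let $Z_D=n^{-1/2}\gamma^{1/p}S_D$. Rosenthal's inequality \cite{R70} states that $\E(|\sum\xi_i|^\theta)\lesssim(\sum\E(\xi_i^2))^{\theta/2}+\sum\E(|\xi_i|^\theta)$ for independent centered real variables and $\theta\geq2$. We apply it to $Z_D(y)$ and to its partial derivatives, using \eqref{eq.bump}. The variances are bounded, so their $\frac\theta2$-th powers are dominated by the variances themselves. This gives
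\begin{equation}\label{eq.ros}
\E\big(|Z_D(y)|^\theta+|\nabla Z_D(y)|^\theta\big)\lesssim\int_De^{-c|y-\lambda x|^2}\Big[1+\Big(\frac{A(x)^2}n\Big)^{\frac\theta2-1}\Big]dx .
\end{equation}

\bigskip
\noindent\textbf{Study of $S_J$.}
Take $\theta=p$ in \eqref{eq.ros} and integrate against $\br y^{-p}dy$. By \eqref{eq.peetre} and \eqref{eq.trunc},
\begin{align*}
n^{-p/2}\,\E\big(M(S_J)^p\big)&\lesssim\int_J\br x^{-p}dx+n^{1-p/2}\int_{\{|x|\leq r_K\}}\Big(\frac{A(x)}{\br x}\Big)^pd\mu(x)\\
&\lesssim R^{d-1-p}+\beta_nK^{1-p/2}.
\end{align*}
Consequently
\begin{equation}\label{eq.J}
\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\E(N(S_J)^p)}{n^{p/2}\kappa_n}=0,
\end{equation}
and only $S_I+S_O$ remains to be considered.

On $I$, the individual terms are uniformly small:
\begin{equation}\label{eq.small}
\sup_{x\in I}\frac{A(x)^2}n\lesssim R^{d-2}e^{-R}\to0 .
\end{equation}
Hence \eqref{eq.ros} becomes, for every $\theta\geq2$,
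\begin{equation}\label{eq.rosI}
\E\big(|Z_I(y)|^\theta+|\nabla Z_I(y)|^\theta\big)\lesssim\int_Ie^{-c|y-\lambda x|^2}dx\lesssim1 .
\end{equation}
The rest of the argument depends on whether the weight $\br y^{-p}$ is integrable.

\bigskip
\noindent\textbf{Study of $S_I+S_O$ when $p\leq d$.}
Let $B=\{|y|\leq\lambda R-\sqrt R\}$ and $V_n=\int_B\br y^{-p}dy$. Then $V_n\to\infty$. Polar coordinates and \eqref{eq.sigma} show that $(p')^pe_p\,\sigma^pV_n\sim v_n$. We first prove the law of large numbers
\begin{equation}\label{eq.lln}
\frac1{V_n}\int_B|Z_I(y)|^p\,\br y^{-p}dy\ \to\ e_p\,\sigma^p\quad\text{in probability.}
\end{equation}

Choose $L_n\to\infty$ with $L_n^d=o(V_n)$. Call a pair $(y,y')\in B^2$ separated if $|y|$, $|y'|$ and $|y-y'|$ all exceed $L_n$. Since $\int_Ip_t(x,y)d\mu(x)\leq1$,
$$
\E\big(Z_I(y)Z_I(y')\big)=c_0\int_I\psi(y-\lambda x)\,\psi(y'-\lambda x)\,dx+O\big(\gamma(y)^{1/p}\gamma(y')^{1/p}\big).
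$$
The distance from $B$ to the complement of $\lambda I$ tends to infinity. Along any sequence of separated pairs, the covariance matrix of $(Z_I(y),Z_I(y'))$ therefore tends to $\sigma^2\,\mathrm{Id}$. By \eqref{eq.small} and Lindeberg's theorem, this vector converges in law to the corresponding Gaussian vector, and by \eqref{eq.rosI} all its moments converge. It follows that
$$
\E\Big[\big(|Z_I(y)|^p-e_p\sigma^p\big)\big(|Z_I(y')|^p-e_p\sigma^p\big)\Big]
$$
tends to $0$ uniformly over separated pairs. It is bounded on the other pairs, whose mass for $\br y^{-p}\br{y'}^{-p}dy\,dy'$ is $O(L_n^dV_n)=o(V_n^2)$. Hence \eqref{eq.lln} holds in mean square.

Next, by \eqref{eq.rosI} and \eqref{eq.peetre},
\begin{gather*}
n^{-p/2}\,\E\big(M(\one_{B^c}S_I)^p\big)\lesssim R^{-p}\int_I\int_{B^c}e^{-c|y-\lambda x|^2}dy\,dx\lesssim R^{d-p-\frac12}=o(v_n),\\
n^{-p/2}\,\E\big(M_1(S_I)^p\big)\lesssim\int_I\br x^{-2p}dx=o(v_n).
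\end{gather*}
On the other hand, \eqref{eq.SO} shows that $M(\one_BS_O)=o_P(b_n)$. Thus $S_I$ and $S_O$ are asymptotically carried by the disjoint sets $B$ and $B^c$. With \eqref{eq.lln}, we obtain
$$
n^{-p/2}\big(p'M(S_I+S_O)\big)^p=v_n+\beta_nY_n^K+o_P(\kappa_n).
$$
By \eqref{eq.M1O} and the bound on $M_1(S_I)$, Proposition~\ref{prop.inf} applies with $h_n=0$ and $k_n=n^{-1/2}\kappa_n^{-1/p}(S_I+S_O)$. The same expansion therefore holds for $n^{-p/2}N(S_I+S_O)^p$.

Here $d\geq3$, so that $Y^K\to\Sigma_{2/p}$ as $K\to\infty$. Let $\rho=\lim\beta_n/\kappa_n$. From \eqref{eq.YK}, \eqref{eq.J} and \eqref{eq.reduction} we conclude that
$$
\frac{\mathcal C_n}{\kappa_n}\ \Rightarrow\ 1-\rho+\rho\,\Sigma_{2/p}.
$$
If $d\leq4$, then $\beta_n$ is bounded and $\rho=0$. If $d\geq5$, the exponent $\frac{p(d-4)}4$ of $\log n$ in $\beta_n$ is less than, equal to, or greater than $\frac{d-p}2$ according as $p$ is less than, equal to, or greater than $\frac{2d}{d-2}$. Correspondingly $\rho=0$, or $\beta_n/\kappa_n$ is a constant in $(0,1)$, or $\rho=1$. This proves (i) and (iv), as well as (v) for $p\leq d$.

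\bigskip
\noindent\textbf{Study of $S_I+S_O$ when $p>d$.}
Let $h_n=S_I/\sqrt n=\gamma^{-1/p}Z_I$. By \eqref{eq.rosI}, $Z_I$ and $\nabla Z_I$ are bounded in probability in $\mathrm L^p$ of each ball, and
$$
\E\int_{\{|y|>L\}}|Z_I|^p\,\br y^{-p}dy\lesssim L^{d-p}.
$$
By Rellich's theorem, $(h_n)$ is therefore tight in $\mathcal E$. For $\varphi\in C_c^\infty$, the variable $\int h_n\varphi\,d\mu$ is the centered and normalized sum of the bounded variables $\one_I(X_i)P_t\varphi(X_i)$. It converges in law to a centered Gaussian variable with variance
$$
\mathrm{Var}_\mu(P_t\varphi)=\iint\big(p_{2t}(y,y')-1\big)\varphi(y)\varphi(y')\,d\mu(y)\,d\mu(y').
$$
Hence $G$ defines a random element of $\mathcal E$, and $h_n\Rightarrow G$. Proposition~\ref{prop.inf}, applied to $\kappa_n^{-1/p}h_n$ and $k_n=n^{-1/2}\kappa_n^{-1/p}S_O$, gives
\begin{equation}\label{eq.last}
n^{-p/2}N(S_I+S_O)^p=N(h_n)^p+\beta_nY_n^K+o_P(\kappa_n).
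\end{equation}
We have $\beta_n\to0$ if $d\leq3$, and $\beta_n\to\infty$ if $d\geq5$. With \eqref{eq.YK}, \eqref{eq.J} and \eqref{eq.reduction}, this proves (ii) and the rest of (v).

When $d=4$, we have $\beta_n=\beta$, and it remains to see that the two terms in \eqref{eq.last} are asymptotically independent. We use the resampling device of \cite{L17,LZ}. Replace each $X_i$ lying in $O$ by a new independent point with law $\mu(\,\cdot\,|\,O^c)$, and let $\widetilde h_n$ be defined as $h_n$ from the modified sample. This sample is independent of $(X_i\one_O(X_i))_{i\leq n}$, so that $\widetilde h_n$ is independent of $Y_n^K$. On average $K$ points have been replaced, and by \eqref{eq.small},
$$
\E\big(M(\widetilde h_n-h_n)\big)\leq K\sup_{x\in I}\frac{A(x)}{\sqrt n}\to0 .
$$
Thus $(h_n,Y_n^K)\Rightarrow(G,Y^K)$ with independent components. Letting $K\to\infty$ as before gives (iii), and the proof of Theorem~\ref{thm.crit} is complete.

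\end{document}
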